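# Understanding Conjugate Gradients as a Reasoning Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reasoning layer unrolls an algorithm that minimizes an energy produced by a neural module. Chen, Zhang, Reisinger and Song related the learning behavior of such architectures to the convergence and Lipschitz stability of the algorithm, for quadratic energies. We determine the stability of conjugate gradients (CG), the standard solver for these energies, which their analysis does not cover. At condition number $\kappa$, the CG layer is Hölder continuous uniformly in depth and dimension, with the sharp exponent
$$\alpha(\kappa)=\inf_{u>0}\frac1u\operatorname{arsinh}\frac{\cosh u}{\sqrt{\kappa-1}}.$$
The same number answers two further questions. To match $k$ steps of CG on every input, a uniformly Lipschitz layer needs depth $(1+o(1))k/\alpha$, and we construct a layer that attains this. With a norm-bounded linear module and a CG layer, the worst-case learning rate from $n$ samples is $n^{-\alpha/2}$, while Lipschitz layers have generalization gap $O(n^{-1/2})$.

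## 1 Introduction

Hybrid architectures divide a prediction task between two modules. A neural module turns the input into an optimization problem, and a reasoning module runs a fixed number of solver steps on it. Chen et al. [1] studied this design for quadratic energies. They bounded its approximation error through the convergence of the solver. Their generalization bound also involves *stability*, the Lipschitz constant of the output as a function of the energy.

Their examples, gradient descent (GD) and Nesterov's method (NAG), have stability constants that stay bounded as the depth grows. On a quadratic, however, the usual choice is CG [2]. It has no step size to learn, and on every input it reaches an energy at least as low as GD or NAG at the same depth. It does so by adapting its coefficients to the energy, which gives a perturbation a second way to reach the output. We therefore ask:

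> *How much stability does a reasoning layer give up by adapting to each energy, and how much extra depth restores it?*

**Summary of results.** The answers depend on one number, $\alpha=\alpha(\kappa)$. It equals $1$ exactly when $\kappa\le2$, equals $1/2$ at $\kappa=9$, and is asymptotic to $1.5088\ldots/\sqrt\kappa$.

- **How stable is CG?** Over all depths and dimensions, a perturbation of size $\delta$ moves the output by $\Theta(\delta^\alpha)$ in the worst case (Theorem 3.1).
- **What does stability cost?** A uniformly Lipschitz layer of depth $k/\alpha+O(\log(k+1))$ is at least as accurate as $k$ steps of CG on every input. No deterministic layer with these properties has depth below $k/\alpha-O(1)$ (Theorems 4.1 and 4.2).
- **Does it affect learning?** A CG layer raises the Rademacher complexity bound of the neural module to the power $\alpha$. In the worst case, no training procedure avoids this loss (Theorem 5.1).

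**Contributions and limitations.** To our knowledge, this is the first sharp modulus of continuity for CG that is uniform in the iteration count, and the first determination of the depth needed to stabilize it. All statements are worst-case and assume exact arithmetic. The hard instances depend on the depth. Unspecified constants depend on $\kappa$ and are not optimized. Depth counts matrix-vector products, and our stabilized layer needs more storage and side computation than CG. We report no experiments.

**Related theoretical works.** The closest work is that of Gratton et al. [3], who compute and bound the Jacobian of a CG iterate with respect to the right-hand side, at a given instance and step. For a fixed matrix, the exponential growth in Theorem 3.1(b) is a short step from such formulas. Our main result, part (a), requires a sharp comparison between the derivative and the residual, with the matrix perturbed as well. Christianson [4] differentiates through the singularity of CG at termination. Eicke, Louis and Plato [5] show that CG is discontinuous for ill-posed problems, and our hard instances share their idea of perturbing a terminating problem.

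Finite-precision analyses [6, 7] study rounding errors inside the iteration. The bounds of Chen and Trogdon [7] involve the supremum norm of the Lanczos polynomials, which they control for regular spectral distributions. Lemma A.2 bounds this norm for every distribution, in terms of the value at zero. Transient growth of unrolled derivatives is studied in [8, 9], and instability of NAG beyond quadratics in [10]. Our tools come from weighted potential theory, in particular differences of harmonic measures and Lorentz's polynomials with a prescribed multiple zero [11].

## 2 Setting: Conjugate Gradients as a Reasoning Module

We use the setting of [1], rescaled so that the strong convexity parameter is $1$. Fix $\kappa>1$. Let $\mathcal S$ be the set of symmetric $d\times d$ matrices with spectrum in $[1,\kappa]$. An *input* is a pair $(Q,b)$ with $Q\in\mathcal S$ and $\|b\|\le1$. It defines the energy $\frac12y^\top Qy+b^\top y$, with minimizer $\mathrm{Opt}(Q,b)=-Q^{-1}b$. The distance between two inputs is $\|Q-Q'\|+\|b-b'\|$, in the spectral and Euclidean norms.

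A *layer of depth $m$* is a deterministic algorithm that receives $b$, computes at most $m$ adaptively chosen products $Qy$, and returns a vector. This includes the GD, NAG and RNN layers of [1]. The layer $\mathrm{CG}^k(Q,b)$ has depth $k$ and returns the minimizer of the energy over
$$K_k=\operatorname{span}(b,Qb,\dots,Q^{k-1}b).$$

**Notation.** Positive constants $c,C$, and those implicit in $O$ and $\Theta$, depend only on $\kappa$. We put
$$\beta=1/\alpha,\qquad \Lambda=\max(1,\kappa-1),\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Let $\mathcal P_m$ be the real polynomials of degree at most $m$ with $p(0)=1$, and let $\|p\|_\infty=\max_{[1,\kappa]}|p|$.

We use the following standard facts [12] about the residual $\rho=Q\,\mathrm{CG}^k(Q,b)+b$. It is orthogonal to $K_k$, and it vanishes exactly when $\dim K_{k+1}\le k$. It equals $r(Q)b$ for some $r\in\mathcal P_k$ whose zeros all lie in $[1,\kappa]$. Finally,
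$$\|\rho\|\le\sqrt\kappa\min_{p\in\mathcal P_k}\|p(Q)b\|\le2\sqrt\kappa\,q^k\|b\|.\tag{1}$$

## 3 Properties of the CG Layer

We consider three properties of a layer of depth $k$, each taken in the worst case over all dimensions.

**(I) Convergence.** $\mathit{Cvg}(k)$ is the supremum of the relative error $\|\mathrm{Alg}^k-\mathrm{Opt}\|/\|\mathrm{Opt}\|$.

**(II) Stability.** $\mathit{Stab}(k)$ is the Lipschitz constant of $(Q,b)\mapsto\mathrm{Alg}^k(Q,b)$.

**(III) Modulus of continuity.** $\mathit{Mod}(k,\delta)$ is the supremum of the distance between outputs, over inputs at distance at most $\delta$.

The first two are those of [1]. The third remains informative when $\mathit{Stab}(k)$ is unbounded.

**Theorem 3.1 (Sharp stability of CG).** *For the CG layer:*

*(a) For all $0<\delta\le1$,*
$$c\,\delta^{\alpha}\le\sup_{k\ge1}\mathit{Mod}(k,\delta)\le C\,\delta^{\alpha}.$$
*The upper bound holds for all $\delta>0$. The lower bound holds with only $b$ perturbed, at depth and dimension $O(1+\log(1/\delta))$.*

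*(b) For all $k\ge1$, we have $c\Lambda^k\le\mathit{Stab}(k)\le C\Lambda^k$.*

*Proof sketch.* CG acts like a sequence of gradient steps whose sizes can be as large as $1$. We construct a measure on step sizes, of total mass $\beta-1$, that cancels the amplification caused by one such step. It yields $\|P\|_\infty\le C|P(0)|^\beta$ for every Lanczos polynomial $P$, whatever its degree. Differentiating the Lanczos recurrence then bounds the derivative of $\rho$ by $C\|\rho\|^{1-\beta}$. So the derivative can be large only where the residual is small, and $\|\rho\|^{\beta-1}\rho$ is uniformly Lipschitz. For the lower bound, we place $k$ eigenvalues at the Chebyshev nodes of an optimally chosen subinterval, and add a component of size $\delta$ at the eigenvalue $\kappa$. Appendix A gives the full proof. ∎

**Table 1.** Properties of four layers. The first two rows follow from [1, Appendix A], with step size $1/\kappa$. SCG is defined in Section 4.

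| Layer | $\mathit{Cvg}(k)$ | $\mathit{Stab}(k)$ | $\sup_k\mathit{Mod}(k,\delta)$ |
|---|---|---|---|
| GD | $O((1-1/\kappa)^k)$ | $O(1)$ | $O(\delta)$ |
| NAG | $O(k(1-1/\sqrt\kappa)^k)$ | $O(1)$ | $O(\delta)$ |
| CG | $O(q^k)$ | $\Theta(\Lambda^k)$ | $\Theta(\delta^\alpha)$ |
| SCG | $O(q^k)$ | $O(1)$ | $O(\delta)$ |

**Trade-off of the depth.** Part (b) and (1) give $\mathit{Mod}(k,\delta)\le C\min(\Lambda^k\delta,\ \delta+q^k)$. Thus the least stable depths are intermediate ones. Balancing these two bounds does not give (a): it gives exponent $1/4$ at $\kappa=9$, where the truth is $1/2$, and it loses a factor of order $\log\kappa$ in the exponent for large $\kappa$.

## 4 Approximation Ability

Lemma 4.1 of [1] splits the approximation error into a term for the neural module and a term for the solver. The attraction of CG is that its error on a particular input can be far below the worst case. We now determine the depth at which a stable layer can keep this advantage.

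Let $T_j$ be the Chebyshev polynomials transplanted to $[1,\kappa]$. For $p=\sum_jp_jT_j$, put $\|p\|_*^2=\sum_j(1+j)^6p_j^2$. Define the **stabilized CG layer** by
$$\eta=\min\{\|p(Q)b\|:p\in\mathcal P_m,\ \|p\|_*\le1\},$$
$$\hat p\in\operatorname*{arg\,min}_{p\in\mathcal P_m}\ \|p(Q)b\|^2+\eta^2\|p\|_*^2,\qquad \mathrm{SCG}^m(Q,b)=Q^{-1}(\hat p(Q)-I)b.$$
The first problem is feasible, since it admits $p=1$. If $\eta>0$, then $\hat p$ is unique. If $\eta=0$, every minimizer gives the output $\mathrm{Opt}$. No inverse is needed, because $\hat p(0)=1$. The layer computes $T_0(Q)b,\dots,T_m(Q)b$ with $m$ products and solves two convex problems in $m+1$ variables.

**Theorem 4.1 (A stable layer that matches CG).** *SCG satisfies $\mathit{Stab}(m)\le C$ and $\mathit{Cvg}(m)\le Cq^m$ for all $m$. If $k\ge1$ and $m\ge k/\alpha+C\log(k+1)$, then on every input*
$$\|\mathrm{SCG}^m-\mathrm{Opt}\|\le\|\mathrm{CG}^k-\mathrm{Opt}\|.$$

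**Theorem 4.2 (The extra depth is necessary).** *Let $\kappa>2$ and $d\ge k+2m+3$. Suppose a layer of depth $m$ in dimension $d$ is $S$-Lipschitz in $b$, and returns $\mathrm{Opt}$ on every input on which $\mathrm{CG}^k$ does. Then*
$$m\ge k/\alpha-C\log(2+S).$$

For $\kappa\le2$, CG is already uniformly stable. For $\kappa>2$, the optimal depth ratio is exactly the reciprocal of the Hölder exponent of CG. At $\kappa=9$, for example, stability doubles the depth, and any fixed ratio below $2$ forces an exponentially large Lipschitz constant. The two quantities agree because the measure behind Theorem 3.1, once discretized, supplies the additional steps. The proofs are in Appendix B.

## 5 Generalization Ability

Consider modules $Q_\theta=\Gamma\circ h_\theta$, where $\mathcal H=\{h_\theta\}$ is a class of vector-valued functions and $\Gamma$ is a $1$-Lipschitz map from Euclidean space to $\mathcal S$. As in [1], we observe $n$ i.i.d. pairs $(x_i,b_i)$ with labels $\mathrm{Opt}(Q^*(x_i),b_i)$. The loss is
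$$\ell_\theta(x,b)=\|\mathrm{CG}^k(Q_\theta(x),b)-\mathrm{Opt}(Q^*(x),b)\|,$$
and its expectation is $P\ell_\theta$. With independent Rademacher signs $\sigma_i$ and sign vectors $\boldsymbol\sigma_i$, define
$$R_n\ell_{\mathcal F}=\mathbb E\sup_\theta\frac1n\sum_i\sigma_i\ell_\theta(x_i,b_i),\qquad R_n\mathcal H=\mathbb E\sup_\theta\frac1n\sum_i\langle\boldsymbol\sigma_i,h_\theta(x_i)\rangle.$$
We call the module *linear* if $h_\theta(x)=\langle\theta,x\rangle$, with $\theta$ and $x$ in a Euclidean unit ball.

For $\kappa>2$, the stability factor in [1, Theorem 5.1] is exponential in the depth of a CG layer. The following bound does not depend on the depth.

**Theorem 5.1 (Sharp learning rate).**

*(a) For every depth and dimension, $R_n\ell_{\mathcal F}\le C(R_n\mathcal H)^\alpha$. For linear modules, the expected generalization gap and expected excess risk of empirical risk minimization are therefore at most $Cn^{-\alpha/2}$.*

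*(b) Let $\kappa>2$ and $n\ge C$. There are a depth $k=\Theta(\log n)$ and a linear module with the following property. For every learning rule $\hat\theta$, there are a distribution and a parameter $\theta^*$ such that $Q^*=Q_{\theta^*}$, $P\ell_{\theta^*}=0$, and*
$$\mathbb E\,P\ell_{\hat\theta}\ge c\,n^{-\alpha/2}.$$
*Moreover, $b$ is isotropic and independent of $x$, as assumed in [1].*

For the other layers in Table 1, the proof of (a) applies with exponent $1$ and gives a gap of $O(n^{-1/2})$. Part (b) thus separates CG from these layers by a lower bound, even when the target is exactly representable. The proof is in Appendix C.

## 6 Conclusion and Discussion

One exponent determines the uniform continuity of the CG layer, the depth needed to stabilize it, and its worst-case learning rate. Two questions remain open. We do not know whether the additive logarithm in Theorem 4.1 is necessary, or whether a short recurrence can attain the depth ratio $1/\alpha$.

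## References

[1] X. Chen, Y. Zhang, C. Reisinger, L. Song. Understanding deep architectures with reasoning layer. NeurIPS, 2020.

[2] M. Hestenes, E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* 49, 1952.

[3] S. Gratton, D. Titley-Peloquin, P. Toint, J. Tshimanga Ilunga. Differentiating the method of conjugate gradients. *SIAM J. Matrix Anal. Appl.* 35, 2014.

[4] B. Christianson. Differentiating through conjugate gradient. *Optim. Methods Softw.* 33, 2018.

[5] B. Eicke, A. Louis, R. Plato. The instability of some gradient methods for ill-posed problems. *Numer. Math.* 58, 1990.

[6] A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.* 113, 1989.

[7] T. Chen, T. Trogdon. Stability of the Lanczos algorithm on matrices with regular spectral distributions. arXiv:2302.14842.

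[8] D. Scieur, Q. Bertrand, G. Gidel, F. Pedregosa. The curse of unrolling: rate of differentiating through optimization. arXiv:2209.13271.

[9] S. Mehmood, F. Knoll, P. Ochs. Understanding the curse of unrolling. arXiv:2602.19733.

[10] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.

[11] E. Saff, V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.

[12] J. Liesen, Z. Strakoš. *Krylov Subspace Methods: Principles and Analysis.* Oxford, 2013.

[13] G. Boole. On the comparison of transcendents, with certain applications to the theory of definite integrals. *Phil. Trans. R. Soc.* 147, 1857.

[14] A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.

## A Proof of Algorithm Properties

### A.1 The exponent

For $1<\vartheta<\kappa$ and real $x\notin(1,\vartheta)$, let
$$g(x)=g_\vartheta(x)=\operatorname{arcosh}\frac{|2x-\vartheta-1|}{\vartheta-1}.$$
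Substituting $\vartheta=1+(\kappa-1)/\cosh^2u$ gives $g(\kappa)=2u$ and $g(0)=2\operatorname{arsinh}(\cosh u/\sqrt{\kappa-1})$. Hence
$$\alpha=\inf_{1<\vartheta<\kappa}g_\vartheta(0)/g_\vartheta(\kappa).$$
The ratio tends to $1$ as $\vartheta\to1$ and to infinity as $\vartheta\to\kappa$. It is below $1$ exactly when $\vartheta<\kappa-1$. So $\alpha=1$ for $\kappa\le2$, while for $\kappa>2$ the infimum is attained and lies in $(0,1)$. In that case we fix a minimizer and call it *the optimal $\vartheta$*.

The value $\alpha(9)=1/2$ follows from the sharp inequality $\cosh u=1+2\sinh^2(u/2)\ge\sqrt8\sinh(u/2)$. For large $\kappa$, note that $\sqrt{\kappa-1}\operatorname{arsinh}(\cosh u/\sqrt{\kappa-1})$ is convex in $u$ and tends locally uniformly to $\cosh u$. Its quotient by $u$ is quasiconvex, so the minimizers stay in a compact subset of $(0,\infty)$. Thus $\alpha\sqrt\kappa\to\min_u\cosh(u)/u=1.5088\ldots$

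Let $\omega$ be the arcsine probability measure on $[1,\vartheta]$. Let $W(t)=\sqrt{(t-1)(t-\vartheta)}$, with the branch analytic off this interval and asymptotic to $t$. We use the classical formulas [11]
$$\int\frac{d\omega(s)}{t-s}=\frac1{W(t)}\quad(t\notin[1,\vartheta]),\qquad\int\log|t-s|\,d\omega(s)=\log\frac{\vartheta-1}4+g(t).\tag{2}$$
In the second formula, $g$ is extended to $\mathbb C$ as the Green function, which is nonnegative and vanishes on $[1,\vartheta]$. We write $|B|$ for Lebesgue measure.

**Lemma A.1.** *There is a nonnegative measure $\tau$ on $[1/\kappa,1]$ of mass $\beta-1$, with $\tau(B)\le C|B|^{1/2}$ for all Borel sets $B$, such that*
$$\int\log|1-sz|\,d\tau(s)\le\min\{0,\,-\log|1-z|\}\qquad(0\le z\le\kappa).$$

*Proof.* For $\kappa\le2$, take $\tau=0$. Otherwise take the optimal $\vartheta$. We have
$$\partial_\vartheta g(0)=-\frac1{(\vartheta-1)\sqrt\vartheta},\qquad\partial_\vartheta g(\kappa)=-\frac{W(\kappa)}{(\vartheta-1)(\kappa-\vartheta)}.$$
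Optimality therefore gives $g(\kappa)=\beta g(0)$ and $\beta/\sqrt\vartheta=W(\kappa)/(\kappa-\vartheta)$. By the latter identity,
$$\varphi(s):=\frac{\beta\sqrt\vartheta}s-\frac{W(\kappa)}{\kappa-s}=\frac{\beta\kappa}{\sqrt\vartheta}\,\frac{\vartheta-s}{s(\kappa-s)}.$$
This function is bounded and nonnegative on $[1,\vartheta]$. By (2), $\varphi\,d\omega$ has mass $\beta-1$. Let $\tau$ be its image under $s\mapsto s/\kappa$. The bound on $\tau(B)$ is inherited from the arcsine measure.

The function
$$G(t)=\log|t-\kappa|-\beta\log|t|+\int\log|t-s|\,\varphi(s)\,d\omega(s)$$
is continuous on $\mathbb C\setminus\{0,\kappa\}$. In the upper half-plane, it is the real part of an analytic function. By partial fractions and (2), the derivative of that function is
$$\frac1{t-\kappa}-\frac\beta t+\Big(\frac\beta t+\frac{\beta\sqrt\vartheta}{tW(t)}\Big)-\Big(\frac1{t-\kappa}-\frac{W(\kappa)}{(t-\kappa)W(t)}\Big)=\frac{\varphi(t)}{W(t)}.$$
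Its boundary values are purely imaginary on $(1,\vartheta)$ and negative on $(\vartheta,\kappa)$. So $G$ is constant on $[1,\vartheta]$ and decreasing on $[\vartheta,\kappa)$. By (2), the constant equals $\int G\,d\omega=g(\kappa)-\beta g(0)=0$. Consequently,
$$\log|1-z|+\int\log|1-sz|\,d\tau(s)=G(\kappa/z)\le0\qquad(1<z\le\kappa).$$
This proves the claim for $z\ge2$. For $0\le z\le2$, it holds because $|1-z|\le1$ and $|1-sz|\le1$. ∎

### A.2 An inequality for Lanczos polynomials

**Lemma A.2.** *Let $J$ be a symmetric tridiagonal $j\times j$ matrix with spectrum in $[1,\kappa]$ and positive off-diagonal entries $a_1,\dots,a_{j-1}$. Let $0<a_j\le\kappa$ and $P(z)=\det(zI-J)/(a_1\cdots a_j)$. Then*
$$\|P\|_\infty\le C|P(0)|^\beta\qquad\text{and}\qquad\|P\|_\infty\le\Lambda^j|P(0)|.$$

*Proof.* Let $t_1,\dots,t_j$ be the eigenvalues of $J$, and let $x\in[1,\kappa]$. The second bound follows from $|1-x/t_i|\le\Lambda$. For the first, sum Lemma A.1 over $z=x/t_i$ to obtain
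$$\log|P(x)|+\int\log|P(sx)|\,d\tau(s)\le\beta\log|P(0)|.$$
It remains to bound the integral from below. By Cramer's rule, the spectral theorem and Cauchy–Schwarz,
$$\frac1{P(z)}=a_j\big[(zI-J)^{-1}\big]_{1j}=\sum_i\frac{\gamma_i}{z-t_i},\qquad\sum_i|\gamma_i|\le\kappa.$$
Boole's identity [13] states that, for $w_i\ge0$ and $M>0$, the set $\{z\in\mathbb R:|\sum_iw_i/(z-t_i)|>M\}$ has measure $2\sum_iw_i/M$. Applying it separately to the positive and negative $\gamma_i$ gives $|\{z\in\mathbb R:|P(z)|<\varepsilon\}|\le4\kappa\varepsilon$. Hence
$$-\int\log|P(sx)|\,d\tau(s)\le\int_0^\infty\tau\{s:|P(sx)|<e^{-v}\}\,dv\le C\int_0^\infty e^{-v/2}\,dv.\qquad∎$$

### A.3 The upper bounds

Where $\rho\ne0$, the vectors $b,\dots,Q^kb$ are independent. There, $\rho$ and the coefficients of its polynomial $r$ are smooth functions of $(Q,b)$.

**Lemma A.3.** *At an input with $\rho\ne0$, the derivative $\dot\rho$ in a direction $(\dot Q,\dot b)$, with $\dot Q$ symmetric, satisfies*
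$$\|\dot\rho\|\le C\min\{\|\rho\|^{1-\beta},\Lambda^k\}\,\Delta,\qquad\Delta=\|\dot Q\|+\|\dot b\|.$$

*Proof.* Let $v_0=b/\|b\|,v_1,\dots,v_k$ be the orthonormal Lanczos vectors. The matrix $J=(\langle v_i,Qv_j\rangle)_{0\le i,j\le k}$ is tridiagonal, has spectrum in $[1,\kappa]$, and has off-diagonal entries $a_j=J_{j-1,j}\in(0,\kappa]$. Write $J_{[i,j)}$ for its principal submatrix on the indices $i,\dots,j-1$. For $0\le i\le j\le k$, define
$$P_{i,j}(z)=\frac{\det(zI-J_{[i,j)})}{a_{i+1}\cdots a_j},\qquad\pi_{i,j}=|P_{i,j}(0)|,\qquad\pi_j=\pi_{0,j}.$$
With $P_{i,i}=1$ and $P_{i,i-1}=0$, these polynomials satisfy
$$a_{j+1}P_{i,j+1}=(z-J_{jj})P_{i,j}-a_jP_{i,j-1}.\tag{3}$$
In particular, $v_j=P_{0,j}(Q)v_0$. Since $\rho\perp K_k$, we have $\rho=P_{0,k}(Q)b/P_{0,k}(0)$ and $\|\rho\|=\|b\|/\pi_k$.

*Step 1: values at zero.* We claim that
$$1/\pi_{i,j}\le Cq^{j-i},\qquad\pi_i\pi_{i,j}\le\kappa\pi_j.\tag{4}$$
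The first bound is (1) for $j-i$ steps of CG on the matrix $J_{[i,k+1)}$ and the first coordinate vector. For the second, we may assume $0<i<j$. Let $\Sigma$ be the Schur complement of $J_{[0,i)}$ in $J_{[0,j)}$. Then $\Sigma\succeq I$, and $J_{[i,j)}-\Sigma$ has rank one. So $\Sigma^{-1/2}J_{[i,j)}\Sigma^{-1/2}$ is a rank-one perturbation of $I$ with norm at most $\kappa$. Therefore
$$\det J_{[i,j)}\le\kappa\det\Sigma=\kappa\det J_{[0,j)}/\det J_{[0,i)},$$
which proves (4).

Since $\pi_{i,i+1}=J_{ii}/a_{i+1}\ge1/a_{i+1}$, (4) implies
$$\pi_j\le Cq^{k-j}\pi_k,\qquad\frac1{a_{i+1}\pi_{i+1}}\le\frac\kappa{\pi_i}\le Cq^i.\tag{5}$$

*Step 2: frozen coefficients.* Put $Q_t=Q+t\dot Q$ and $b_t=b+t\dot b$. Let $w_j$ be the derivative of $P_{0,j}(Q_t)b_t$ at $t=0$, with the polynomial held fixed. Differentiating (3) gives $w_0=\dot b$ and, with $w_{-1}=0$,
$$a_{j+1}w_{j+1}=(Q-J_{jj}I)w_j-a_jw_{j-1}+\|b\|\dot Qv_j.$$
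By (3), the solution is the standard variation-of-constants formula (compare [7]):
$$w_j=P_{0,j}(Q)\dot b+\|b\|\sum_{i<j}a_{i+1}^{-1}P_{i+1,j}(Q)\dot Qv_i.$$
Let $(\gamma,D)$ be either $(\beta,1)$ or $(1,\Lambda^k)$. In both cases, Lemma A.2 gives $\|P_{i,j}\|_\infty\le CD\pi_{i,j}^\gamma$. By (4), (5) and $\pi_{i+1}\ge c$,
$$\frac{\pi_{i+1,j}^\gamma}{a_{i+1}}\le\frac{C\pi_j^\gamma}{a_{i+1}\pi_{i+1}^\gamma}\le Cq^i\pi_j^\gamma.$$
Summing over $i$ gives $\|w_j\|\le CD\pi_j^\gamma\Delta$. By (5) again,
$$\sum_{j\le k}\|w_j\|\le CD\pi_k^\gamma\Delta.\tag{6}$$

*Step 3: adaptive coefficients.* Write $\rho_t=r_t(Q_t)b_t$ with $r_t\in\mathcal P_k$. Since $\dot r(0)=0$, we have
$$\dot\rho=w_k/P_{0,k}(0)+Qz\qquad\text{for some }z\in K_k.$$
For $j<k$, differentiating $\langle\rho_t,P_{0,j}(Q_t)b_t\rangle=0$ gives $|\langle\dot\rho,v_j\rangle|\le\|w_j\|/\pi_k$. Hence
$$\|z\|^2\le\langle z,Qz\rangle=\Big\langle z,\dot\rho-\frac{w_k}{P_{0,k}(0)}\Big\rangle\le\frac{\|z\|}{\pi_k}\sum_{j\le k}\|w_j\|.$$
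With (6), this yields $\|\dot\rho\|\le CD\pi_k^{\gamma-1}\Delta$. Finally, $\pi_k\le1/\|\rho\|$. ∎

*Proof of the upper bounds in Theorem 3.1.* The residual is also continuous at its zeros. Indeed, at a zero some $p\in\mathcal P_k$ has $p(Q)b=0$, and (1) with this $p$ bounds the residual nearby.

Join two inputs at distance $\delta$ by a segment parametrized by $[0,1]$, and put $\Psi(v)=\|v\|^{\beta-1}v$. Along the segment, $\Psi(\rho)$ is continuous. By Lemma A.3, its derivative has norm at most $C\delta$ wherever $\rho\ne0$. Integrate along the segment, omitting the part between the first and last zeros if there are any. This gives $\|\Psi(\rho)-\Psi(\rho')\|\le C\delta$. On the other hand,
$$\langle\Psi(\rho)-\Psi(\rho'),\rho-\rho'\rangle\ge\tfrac12\big(\|\rho\|^{\beta-1}+\|\rho'\|^{\beta-1}\big)\|\rho-\rho'\|^2\ge2^{-\beta}\|\rho-\rho'\|^{\beta+1}.$$
So $\|\rho-\rho'\|\le C\delta^\alpha$. Integrating $\rho$ itself in the same way gives $\|\rho-\rho'\|\le C\Lambda^k\delta$.

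Both bounds pass to $\mathrm{CG}^k=Q^{-1}(\rho-b)$, because $\|\rho\|\le C$, $\|Q^{-1}-Q'^{-1}\|\le\|Q-Q'\|$, and distances between inputs are at most $\kappa+1$. ∎

### A.4 The lower bounds

For any $\vartheta\in(1,\kappa)$, let $\tilde T_j$ be the Chebyshev polynomials for $[1,\vartheta]$, and let $\lambda_1,\dots,\lambda_k$ be the zeros of $\tilde T_k$. Put
$$Q_0=\operatorname{diag}(\lambda_1,\dots,\lambda_k,\kappa),\qquad b_s=\Big(\frac{\cos s}{\sqrt k},\dots,\frac{\cos s}{\sqrt k},\sin s\Big).$$
Then $\mathrm{CG}^k$ is exact on $(Q_0,b_0)$, and $\|b_s-b_0\|\le s$.

**Lemma A.4.** *For $r\in\mathcal P_k$ and $0<s\le1$, with $C$ independent of $\vartheta$,*
$$1\le C\,\|r(Q_0)b_s\|\,e^{kg(0)}\Big(\frac{e^{-kg(\kappa)}}s+\frac1{\kappa-\vartheta}\Big).$$

*Proof.* Let $\varepsilon=\|r(Q_0)b_s\|$, and write
$$r(z)=r(\kappa)\frac{\tilde T_k(z)}{\tilde T_k(\kappa)}+(1-z/\kappa)\,p(z),\qquad\deg p<k.$$
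Then $|r(\kappa)|\le2\varepsilon/s$ and $(\frac1k\sum_ip(\lambda_i)^2)^{1/2}\le2\kappa\varepsilon/(\kappa-\vartheta)$. The polynomials $1,\sqrt2\tilde T_1,\dots,\sqrt2\tilde T_{k-1}$ are orthonormal for the uniform measure on the $\lambda_i$. Also $|\tilde T_j(x)|=\cosh(jg(x))$ for $x\in\{0,\kappa\}$, and $g(0)\ge\log(1/q)$. Cauchy–Schwarz and a geometric sum give $|p(0)|\le C\varepsilon e^{kg(0)}/(\kappa-\vartheta)$. Evaluating the decomposition of $r$ at $z=0$ proves the lemma. ∎

*Proof of the lower bounds in Theorem 3.1.* Taking $Q=I$ gives $\mathit{Mod}(k,\delta)\ge\delta$ and $\mathit{Stab}(k)\ge1$. This settles $\kappa\le2$, so assume $\kappa>2$.

For (a), take the optimal $\vartheta$ and
$$k=k(\delta):=\max\{1,\lceil\log(1/\delta)/g(\kappa)\rceil\}.$$
Lemma A.4 gives
$$\|r(Q_0)b_\delta\|\ge ce^{-kg(0)}\ge c\,\delta^\alpha\qquad\text{for all }r\in\mathcal P_k.\tag{7}$$
The CG residual vanishes at $b_0$, so at $b_\delta$ its norm is at most $\kappa\mathit{Mod}(k,\delta)+\delta\le(\kappa+1)\mathit{Mod}(k,\delta)$. This proves (a).

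For (b), the residual at $b_s$ has norm at most $(\kappa+1)\mathit{Stab}(k)s$. Letting $s\to0$ in Lemma A.4 gives $\mathit{Stab}(k)\ge ce^{k(g(\kappa)-g(0))}$ for every $\vartheta$. As $\vartheta\to1$, we have $g(\kappa)-g(0)\to\log(\kappa-1)$. ∎

## B Approximation Ability

### B.1 Proof of Theorem 4.1

The residual of SCG is $\hat p(Q)b$. Comparing $\hat p$ with the polynomial that defines $\eta$ gives
$$\|\hat p(Q)b\|^2+\eta^2\|\hat p\|_*^2\le2\eta^2,\qquad\|\mathrm{SCG}^m-\mathrm{Opt}\|\le\sqrt2\,\eta.\tag{8}$$
When $\eta=0$, take $\hat p$ to be that polynomial. Then $\|\hat p\|_*\le\sqrt2$ in all cases.

**Stability.** Let $\mathsf T_j,\mathsf U_j$ be the standard Chebyshev polynomials of the first and second kinds. For symmetric contractions $X,X'$, their recurrence gives
$$\mathsf T_j(X)-\mathsf T_j(X')=\mathsf U_{j-1}(X)(X-X')+2\sum_{i=1}^{j-1}\mathsf U_{j-1-i}(X)(X-X')\mathsf T_i(X').$$
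Since $\|\mathsf U_i(X)\|\le i+1$, the right side has norm at most $j^2\|X-X'\|$. For inputs at distance $\delta$, Cauchy–Schwarz then gives
$$\|p(Q)b-p(Q')b'\|\le C\delta\sum_j(1+j)^2|p_j|\le C\delta\|p\|_*.$$
In particular, $|\eta-\eta'|\le C\delta$.

Equip the polynomials of degree at most $m$ with the Hilbert norm $\|\cdot\|_*$. Define $Bp=(p(Q)b,\eta p)$, and define $B'$ likewise. Then $D:=\|B-B'\|\le C\delta$. Assume $\eta\ge\eta'$, and put $z=\hat p-\hat p'$. Since $z(0)=0$, optimality gives $\langle B\hat p,Bz\rangle=\langle B'\hat p',B'z\rangle=0$. Using (8) and $\eta\|z\|_*\le\|Bz\|$, we obtain
$$\begin{aligned}\|Bz\|^2&=-\langle(B-B')\hat p',Bz\rangle-\langle B'\hat p',(B-B')z\rangle\\&\le\sqrt2D\|Bz\|+\sqrt2\eta'D\|z\|_*\le2\sqrt2D\|Bz\|.\end{aligned}$$
Thus $\|B\hat p-B'\hat p'\|\le3\sqrt2D$. So the residual is $C$-Lipschitz. It is also bounded by $\sqrt2$, and hence the output is $C$-Lipschitz.

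**Convergence.** The polynomial $p=T_m/T_m(0)$ has $\|p\|_\infty\le2q^m$ and $\|p\|_*\le2(1+m)^3q^m$. For $m\ge C$ it is feasible, so $\eta\le2q^m\|b\|$. For smaller $m$, use $\eta\le\|b\|$. Now apply (8) and $\|b\|\le\kappa\|\mathrm{Opt}\|$.

**Comparison with CG.** Write the CG residual as $\rho=r(Q)b$, where $r(x)=\prod_{i\le j}(1-x/t_i)$, $j\le k$, and $t_i\in[1,\kappa]$. Sum the images of $\tau$ under the maps $s\mapsto s/t_i$. Add a multiple of the uniform measure on $[\kappa^{-2},\kappa^{-1}]$ to bring the total mass to $N=\lfloor(\beta-1)j\rfloor+1$. The resulting measure $\nu$ lies on $[\kappa^{-2},1]$ and satisfies $\nu(E)\le Ck|E|^{1/2}$. For $x\in[1,\kappa]$, the added part has $|1-sx|\le1$, so Lemma A.1 gives
$$V(x):=\int\log|1-sx|\,d\nu(s)\le\min\{0,-\log|r(x)|\}.$$

Divide $[\kappa^{-2},1]$ into consecutive intervals $I_l=[s_{l-1},s_l]$, $1\le l\le N$, each of $\nu$-mass one. Put
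$$f(x)=\prod_{l=1}^{N-1}(1-s_lx).$$
Fix $x\in[1,\kappa]$, and let $1/x\in I_{l_0}$. The inequality $|1-s_lx|\le|1-sx|$ holds for $s\in I_l$ when $l<l_0$, and for $s\in I_{l+1}$ when $l\ge l_0$. Therefore
$$\begin{aligned}\log|f(x)|&\le V(x)-\int_{I_{l_0}}\log|1-sx|\,d\nu(s)\\&\le V(x)+\int_0^\infty\min\{1,Cke^{-v/2}\}\,dv\le V(x)+2\log k+C.\end{aligned}$$
It follows that $\|f\|_\infty\le Ck^2$ and $\|fr\|_\infty\le Ck^2$.

Let $p(x)=(1-x/\kappa)^\ell f(x)r(x)$. Then $p(0)=1$ and $\deg p\le\beta k+\ell$. By Parseval's identity and the spectral theorem,
$$\|p\|_*\le C(1+\beta k+\ell)^3k^2(1-1/\kappa)^\ell,\qquad\|p(Q)b\|\le Ck^2(1-1/\kappa)^\ell\|\rho\|.$$
A suitable integer $\ell\le C\log(k+1)$ makes $\|p\|_*\le1$ and $\|p(Q)b\|\le\|\rho\|/(\sqrt2\kappa)$. For $m\ge\beta k+\ell$, (8) now gives
$$\|\mathrm{SCG}^m-\mathrm{Opt}\|\le\|\rho\|/\kappa\le\|\mathrm{CG}^k-\mathrm{Opt}\|.\qquad∎$$

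### B.2 Proof of Theorem 4.2

**The instance.** Take the optimal $\vartheta$. Let $\omega'$ be the image of $\omega$ under $u\mapsto\kappa/u$, so that $\omega'$ lies on $[\kappa/\vartheta,\kappa]$. Let $\xi_j$ and $w_j^2>0$ be the nodes and weights of its $(m+2)$-point Gauss rule, which is exact through degree $2m+3$. Choose distinct $\lambda_1,\dots,\lambda_k\in[1,\kappa/\vartheta)$. In dimension $D=k+m+2$, put
$$\tilde Q=\operatorname{diag}(\lambda_1,\dots,\lambda_k,\xi_1,\dots,\xi_{m+2}),\qquad\tilde b_s=\Big(\frac{\mathbf 1}{2\sqrt k},\,sw\Big).$$
Fix $0<s\le1/2$. The eigenvalues are distinct and $\tilde b_s$ has no zero entry, so the Lanczos vectors $\tilde v_0,\dots,\tilde v_{D-1}$ of this pair form a basis.

**The embedding.** We use the usual resisting-oracle construction to choose orthonormal vectors $u_0,\dots,u_{D-1}\in\mathbb R^d$. Choose $u_0$ arbitrarily, and give the layer $b=\|\tilde b_s\|u_0$. At its $t$-th query $y_t$, choose $u_t$ orthogonal to $y_1,\dots,y_t$ and to the earlier $u_j$. Answer with
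$$y_t+\sum_{j<t}\sum_{i\le t}\langle u_j,y_t\rangle\,\langle\tilde v_i,(\tilde Q-I)\tilde v_j\rangle\,u_i.$$
We may assume there are exactly $m$ queries. Once the layer returns $y$, choose the remaining $u_j$ orthogonal to $y$ and to all queries. This is possible because $d\ge D+m+1$.

Let $U\tilde v_j=u_j$ and $Q=I+U(\tilde Q-I)U^\top\in\mathcal S$. By tridiagonality, every answer equals $Qy_t$. So $y$ is the output on $(Q,U\tilde b_s)$. Since $U^\top y\in\operatorname{span}(\tilde v_0,\dots,\tilde v_m)$,
$$U^\top(Qy+b)=p(\tilde Q)\tilde b_s\qquad\text{for some }p\in\mathcal P_{m+1}.$$
On $(Q,U\tilde b_0)$, $\mathrm{CG}^k$ is exact, and hence so is the layer. The Lipschitz assumption gives $\|Qy+b\|\le(1+\kappa S)s$. Therefore
$$\int p^2\,d\omega'\le(1+\kappa S)^2,\qquad|p(\lambda_i)|\le2\sqrt k\,(1+\kappa S)s.\tag{9}$$

**The degree bound.** The first inequality in (9) defines a compact subset of $\mathcal P_{m+1}$. Pass to subsequential limits, first as $s\to0$ and then as all $\lambda_i\to1$. We obtain $p$ in this subset with a zero of order at least $k$ at $1$.

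The polynomial $u^{m+1}p(\kappa/u)$ is monic of degree $m+1$ and is divisible by $(u-\kappa)^k$. Apply (2) to each of its linear factors, using $g\ge0$ for the remaining zeros. Together with Jensen's inequality, this gives
$$\log(1+\kappa S)\ge\int\log|p(\kappa/u)|\,d\omega(u)\ge kg(\kappa)-(m+1)g(0).$$
Since $g(\kappa)=\beta g(0)$, we conclude that $m\ge\beta k-1-\log(1+\kappa S)/g(0)$. ∎

## C Generalization Ability

*Proof of Theorem 5.1(a).* Put $\psi_i(v)=\|\mathrm{CG}^k(\Gamma(v),b_i)-\mathrm{Opt}(Q^*(x_i),b_i)\|$. By Theorem 3.1, $|\psi_i(v)-\psi_i(v')|\le C_0\|v-v'\|^\alpha$ with $C_0=C_0(\kappa)$. For $t>0$, define
$$\psi_i^t(v)=\inf_{v'}\{\psi_i(v')+C_0t^{\alpha-1}\|v-v'\|\}.$$
This function is $C_0t^{\alpha-1}$-Lipschitz, and
$$0\le\psi_i-\psi_i^t\le C_0\sup_{s\ge0}(s^\alpha-t^{\alpha-1}s)\le C_0t^\alpha.$$
Maurer's inequality [14, Corollary 4] states that $\mathbb E\sup_\theta\frac1n\sum_i\sigma_if_i(h_\theta(x_i))\le\sqrt2\,M\,R_n\mathcal H$ whenever the $f_i$ are $M$-Lipschitz. Thus
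$$R_n\ell_{\mathcal F}\le C_0t^\alpha+\sqrt2C_0t^{\alpha-1}R_n\mathcal H.$$
Letting $t\downarrow R_n\mathcal H$ proves the first claim. For linear modules, $R_n\mathcal H=\frac1n\mathbb E\|\sum_i\sigma_ix_i\|\le n^{-1/2}$. By symmetrization, the expected gap and the expected excess risk are at most $2\mathbb ER_n\ell_{\mathcal F}$. ∎

*Proof of Theorem 5.1(b).* Put $t_0=(2n)^{-1/2}$ and $\delta=t_0/(2\kappa)$. Take $k=k(\delta)$ and the nodes $\lambda_i$ used in (7). On $\mathbb R^{2k}$, let
$$\bar Q=\operatorname{diag}(\lambda_1,\dots,\lambda_k)\oplus\kappa I_k,\qquad O_s=\begin{pmatrix}\cos s\,I_k&-\sin s\,I_k\\\sin s\,I_k&\cos s\,I_k\end{pmatrix}.$$
Define
$$\Gamma(t)=O_{s(t)}^\top\bar QO_{s(t)},\qquad s(t)=\frac{\min\{t_0,\max\{0,t_0-t\}\}}{2\kappa}.$$
Then $\Gamma$ is $1$-Lipschitz, $\Gamma(t_0)=\bar Q$, and $\|\Gamma(t)-\bar Q\|\le t_0$ for all $t$.

Let $b$ be $(\epsilon,0)/\sqrt k$ or $(0,\epsilon)/\sqrt k$ with equal probability, where $\epsilon$ is uniform on $\{\pm1\}^k$. Then $\mathbb E\,bb^\top=I/(2k)$, and $\mathrm{CG}^k$ is exact on every such $(\bar Q,b)$.

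Suppose that $t\le0$ and that $b$ is of the first type. Then $s(t)=\delta$, and $\|r(\Gamma(t))b\|=\|r(Q_0)b_\delta\|$ for every polynomial $r$. By (7),
$$\|\mathrm{CG}^k(\Gamma(t),b)-\mathrm{Opt}(\bar Q,b)\|\ge c\,\delta^\alpha/\kappa-t_0\ge c'n^{-\alpha/2},\tag{10}$$
where the last step holds for $n\ge C$ because $\alpha<1$.

For $\zeta\in\{\pm1\}^{2n}$, let $x=\zeta_ie_i$, with $i$ uniform on $\{1,\dots,2n\}$ and independent of $b$. Let $\theta^*=t_0\zeta$, which is a unit vector. Then $Q_{\theta^*}(x)=\bar Q$ almost surely, so $P\ell_{\theta^*}=0$.

Now draw $\zeta$ uniformly. With probability at least $1/2$, the index $i$ of a test point does not occur in the training sample. In that case $\zeta_i$ is a uniform sign independent of $\hat\theta$, so $\langle\hat\theta,x\rangle\le0$ with conditional probability at least $1/2$. Independently, $b$ is of the first type with probability $1/2$. By (10), the expected test loss is at least $c'n^{-\alpha/2}/8$ on average over $\zeta$, and hence for some $\zeta$. ∎
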